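# The Minimax Regret of Semi-supervised Reinforcement Learning under Semi-coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised offline reinforcement learning (RL), a small sample of transitions carries rewards and a large sample does not. Zhu et al. (2025) introduced a semi-coverage condition for this setting, and bounded the regret by a reward estimation error plus a transition estimation error. We determine how far such bounds can be improved. For finite reward and transition classes, we find the minimax regret up to universal constants, as a function of both sample sizes, both coverage coefficients, both class sizes and the horizon $H$. For tabular problems we find it up to logarithms. When $n_L$ of the $n$ observations are labeled and come from an expert, the rate is $H/n_L+H^2/\sqrt{n_Ln}$, with class sizes and coverage suppressed. The reward error is thus squared, and the transition error is governed by the geometric mean of the two sample sizes. The result identifies when unlabeled data start to help and when they stop. We also show that neither the pseudo labeling method of Zhu et al. nor any pure imitation method attains this rate.

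## 1 Introduction

Offline RL estimates a decision rule from recorded transitions of a Markov decision process (MDP). States and actions are often logged automatically, while each reward needs a separate measurement. The data then consist of a small labeled part and a large unlabeled part, and one would like to know what the second part is worth.

Our starting point is the semi-pessimistic pseudo labeling (SPL) method of Zhu et al. (2025), which imputes a lower confidence bound for the reward and then runs an ordinary RL algorithm. Its analysis rests on *semi-coverage*: the labeled data cover an optimal policy, and the pooled data cover every policy. With unlimited unlabeled data, their bound reduces to the reward estimation error, typically of order $n_L^{-1/2}$. They give no minimax lower bound. Moreover, the labeled data in their MuJoCo experiments come from an expert, and their theory draws no faster rate from this.

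Three lines of work are relevant. The first shares reward-free data in offline RL (Yu et al., 2022; Hu et al., 2023; Li et al., 2023), and gives upper bounds whose label terms decay no faster than $n_L^{-1/2}$. The second studies a single labeled dataset under partial coverage (Uehara and Sun, 2022; Li et al., 2024; Wang et al., 2024; Liu et al., 2026). Closest to us are Rashidinejad et al. (2021). They discovered that the rate passes from $n^{-1/2}$ to $n^{-1}$ as the coverage coefficient approaches one, and found the exact transition for tabular contextual bandits. The third line uses knowledge of the dynamics in imitation learning. Rajaraman et al. (2020, 2021) treat known tabular dynamics and whole expert trajectories. Chang et al. (2021) and Park and Yang (2022) learn the dynamics from supplementary data. From independent expert state-action pairs, Chang et al. obtain an expert-sample term $H/\sqrt{n_L}$, whereas behavior cloning gives $H^2/n_L$. To our knowledge, neither the rate $H/n_L$ for such samples nor the joint dependence on the two sample sizes has been established.

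In this article, we find the minimax regret under semi-coverage. First, we prove a lower bound for all learning rules, and match it with an algorithm for finite model classes and for tabular MDPs. Second, we deduce the exact value of unlabeled data. With expert labels they can reduce the regret by a factor $H$, and the full gain needs of order $H^2$ well-covering unlabeled transitions per label. Away from the expert regime, these numbers are $\sqrt H$ and $H$. Third, we show that SPL can have regret $H/\sqrt{n_L}$ on expert data, which is eventually worse than discarding the unlabeled data. Our main tool is a deterministic bound on the regret by a product of an occupancy error and a model error.

Section 2 gives the setup, Section 3 the product bound and the algorithm, and Section 4 the main theorems. Section 5 discusses extensions and limitations. All proofs are in the Appendix.

## 2 Problem Setup and Semi-coverage

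### 2.1 Problem setup

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, and the available actions may depend on the state. It has mean reward $R$, transition kernel $P$, discount factor $\gamma$ and a known initial distribution $\rho$. Rewards lie in $[0,1]$, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized.

Write $\langle d,u\rangle$ for the integral of $u$ against $d$. Let $d_P^\pi$ be the normalized discounted state-action occupancy of $\pi$ under $P$. Then $J(\pi)=H\langle d^\pi_P,R\rangle$, and the regret of $\widehat\pi$ is $\mathrm{Reg}=\max_\pi J(\pi)-J(\widehat\pi)$.

The labeled dataset $\mathcal L$ has $n_L$ tuples (state, action, reward, next state), with state-action pairs drawn from $d_L$. The unlabeled dataset $\mathcal U$ has $n_U$ tuples without rewards, with pairs drawn from $d_U$. All tuples are independent, and $d_L,d_U$ are unknown. Put $n=n_L+n_U$ and $d_D=(n_Ld_L+n_Ud_U)/n$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

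### 2.2 Conditions and the benchmark rate

**Assumption 1 (Semi-coverage).** (a) Some optimal policy $\pi^*$ has occupancy $d^*\le C\,d_L$. (b) Every policy satisfies $d_P^\pi\le B\,d_D$.

Here $C$ and $B$ play the roles of $B^*_{\mathcal L}$ and $B_{\mathcal D}$ in Zhu et al. We state the condition for the sampling distributions, as is customary, while they write it for the empirical ones. The case $C=1$ means that the labeled data come from an expert.

**Assumption 2 (Realizability).** $R\in\mathcal F$ and $P\in\mathcal P$, for known classes of $[0,1]$-valued functions and of kernels with $\log|\mathcal F|\le D_R$ and $\log|\mathcal P|\le D_P$, where $D_R,D_P\ge1$.

Define

$$
m=\max\Big\{\frac{n_L}{C},\frac nB\Big\},\qquad \eta(D)=\min\Big\{1,\;1-\frac1C+\frac D{n_L}\Big\}.
$$

The number $m$ is the effective count of transitions along $\pi^*$. The quantity $\eta$ measures the ambiguity that the labeled state-action pairs leave about $d^*$. A fraction $1-1/C$ of them may be arbitrary, and sampling adds $D/n_L$. The two rates of interest are

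$$
r_R=\sqrt{\eta(D_R)\,\frac{CD_R}{n_L}},\qquad
r_P=\sqrt{\min\{1,H\eta(D_P)\}\,\frac{HD_P}{m}} .
$$

Since $\eta(D)\ge\min\{1,CD/n_L\}$, they satisfy

$$
\min\{1,CD_R/n_L\}\le r_R,\qquad \min\{1,HD_P/m\}\le r_P. \tag{1}
$$

## 3 Matching Occupancies within Confidence Sets

### 3.1 Key idea

Assumption 1(a) is usually invoked only to transfer an estimation error from $d_L$ to $d^*$. It is also evidence about the model: the true model has an optimal policy whose occupancy resembles the labeled sample. We therefore look for a model that fits the rewards and transitions and has this property too.

For known dynamics the gain is easy to see. If $d'$ is an optimal occupancy for a fitted reward $f'$, then

$$
\langle d^*-d',R\rangle\le\langle d'-d^*,f'-R\rangle,
$$

and both arguments on the right are small. The difficulty is to keep this product structure, with the right power of $H$, when the dynamics are estimated.

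### 3.2 A product bound for the regret

For distributions $p,q$, let $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. For $w:\mathcal S\to[0,1]$, let $\sigma_w(p)$ be the standard deviation of $w$ under $p$. Let $h_w(p,q)$ be the smallest $t\ge0$ such that

$$
|\langle p-q,w\rangle|\le 2t\min\{\sigma_w(p),\sigma_w(q)\}+t^2 .
$$

We have $h_w\le\min\{1,h\}$. To see the second bound, center $w$ under $p$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz; then exchange $p$ and $q$. Mean-to-variance inequalities of this kind also underlie Wang et al. (2024).

For two kernels, $h$ and $h_w$ are functions of $(s,a)$. Given $P$ and $P'$, put

$$
\mathcal E(d)=H\sup_w\,\langle d,h_w^2(P,P')\rangle .
$$

Let $v_{f,P}\in[0,1]^{\mathcal S}$ be $1-\gamma$ times the optimal value function of the model $(f,P)$. The normalized suboptimality of $\pi$ in that model is $\mathrm{sub}_{f,P}(\pi)=\langle\rho,v_{f,P}\rangle-\langle d_P^\pi,f\rangle$.

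**Proposition 1 (Product bound).** *Take any $[0,1]$-valued rewards $R,f,f'$, kernels $P,P'$ and policies $\pi,\pi'$. Put $d=d^\pi_P$, $d'=d^{\pi'}_{P'}$ and $\psi=\gamma H(P'-P)v_{f,P}$. Then*

$$
\begin{aligned}
\langle d-d_P^{\pi'},R\rangle\le{}&\langle d'-d,\;2f'-f-R+2\psi\rangle+4\,\mathrm{sub}_{f,P}(\pi)+2\,\mathrm{sub}_{f',P'}(\pi')\\
&+\tfrac12\langle d,(f'-f)^2\rangle+\tfrac12\langle d',(f-R)^2\rangle+162\,\mathcal E(d)+12\,\mathcal E(d').
\end{aligned}\tag{2}
$$

*Moreover, for $\tilde d\in\{d,d'\}$,*

$$
\langle\tilde d,\psi^2\rangle\le4H\mathcal E(\tilde d),\qquad
\langle\tilde d,|\psi|\rangle\lesssim\sqrt{\mathcal E(\tilde d)}+\mathcal E(\tilde d). \tag{3}
$$

When $f=R$ and each policy is optimal in its own model, every term of (2) is of second order. No coverage or margin condition is involved.

### 3.3 The algorithm

Let $[t]$ denote $t$ clipped to $[-1,1]$, and let $K_0,K$ be sufficiently large universal constants.

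**Algorithm 1.**

1. Split $\mathcal L$ into two parts of size at least $n_L/3$, with empirical state-action distributions $\widehat\mu_1,\widehat\mu_2$.
2. Let $\widehat{\mathcal F}$ contain the $f\in\mathcal F$ whose mean squared error on the first part is within $K_0D_R/n_L$ of the minimum. Let $\widehat{\mathcal P}$ contain the kernels whose log-likelihood on all $n$ transitions is within $D_P$ of the maximum.
3. For each $P_1\in\mathcal P$, choose a reference reward $f_{P_1}$ minimizing $\langle\rho,v_{f,P_1}\rangle-\langle\widehat\mu_1,f\rangle$ over $f\in\widehat{\mathcal F}$. Put
$$\psi_{P_1,P_2}=\gamma H(P_2-P_1)v_{f_{P_1},P_1},\qquad \tau=H\sqrt{\frac{D_P}{m\,\eta(D_P)}} .$$
4. Accept a pair $(P',\pi')$, with $P'\in\widehat{\mathcal P}$ and $d'=d_{P'}^{\pi'}$, if it passes four tests:
   - (a) $\mathrm{sub}_{f_{P'},P'}(\pi')\le Kr_R$;
   - (b) $|\langle d'-\widehat\mu_1,u\rangle|+\langle d',u^2\rangle\le Kr_R$ for all $u=f_1-f_2$ with $f_1,f_2\in\widehat{\mathcal F}$;
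   - (c) $\langle d',h^2(P',P_1)\rangle\le3D_P/m$ for all $P_1\in\widehat{\mathcal P}$;
   - (d) $|\langle d'-\widehat\mu_2,[\psi_{P_1,P_2}/\tau]\rangle|\le K\eta(D_P)$ for all $P_1,P_2\in\widehat{\mathcal P}$.
5. Return $\pi'$ from any accepted pair, or an arbitrary policy if there is none.

Step 3 is the minimax fit of Syed and Schapire (2007), restricted to rewards that agree with the labels. It is also related to the relative pessimism of Cheng et al. (2022). Fixing one reward per kernel before looking at $\widehat\mu_2$ keeps $D_R$ out of the transition term.

## 4 Regret Analysis

### 4.1 Main theorems

**Theorem 1 (Lower bound).** *Let $\gamma\ge1/2$, $C\ge1$, $B\ge8$ and $n_U\ge n_L$. There are classes $\mathcal F,\mathcal P$ and a fully supported $\rho$, on at most $\max\{D_R,D_P\}+2$ states and two actions, with the following property. For every learning rule, some instance satisfying Assumptions 1 and 2 has*

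$$
\mathbb P\big(\mathrm{Reg}\ge2^{-11}H\min\{1,r_R+r_P\}\big)\ge1/7 .
$$

*For rules that ignore $\mathcal U$, the same statement holds with $m$ replaced by $n_L/C$.*

**Theorem 2 (Upper bound).** *Let $n_L\ge2$ and $\alpha\in(0,1)$. Suppose Assumption 1(a) holds, and that 1(b) holds for $\pi^*$. The value $B=\infty$, meaning no condition, is allowed. In each of the following cases, with probability at least $1-\alpha$,*

$$
\mathrm{Reg}\lesssim H\min\{1,r_R+r_P\}.
$$

*(i) Assumption 2 holds with $D_R\ge\log(8|\mathcal F|/\alpha)$ and $D_P\ge\log(8|\mathcal P|/\alpha)$, and Algorithm 1 is used.*

*(ii) $R$ and $P$ are unrestricted, $\pi^*$ is deterministic, $D_R=D_P=|\mathcal S|\log^2(8|\mathcal S||\mathcal A|n/\alpha)$, and the variant in Appendix A.4 is used.*

Let $\mathfrak R$ be the smallest regret that can be guaranteed with probability $0.9$, for the worst classes of the given sizes. In the parameter range of Theorem 1, the two theorems give

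$$
\boxed{\;\mathfrak R\asymp H\min\{1,\,r_R+r_P\}.\;}
$$

The same formula holds for tabular MDPs with $D_R=D_P=|\mathcal S|$, up to logarithms. The lower bound holds under full coverage of the pooled data, while the upper bound uses only their coverage of $\pi^*$. Requiring 1(b) for all policies therefore does not change the minimax rate.

### 4.2 The value of unlabeled data

Substitution gives two explicit forms of the rate.

**Corollary 1.** *In the parameter range of Theorem 1:*

*(a) If $C=1$, $n\ge Bn_L$ and $n_L\ge\max\{D_R,HD_P\}$, then*

$$
\mathfrak R\asymp\frac{HD_R}{n_L}+H^2D_P\sqrt{\frac{B}{n_L\,n}} .
$$

*(b) If $D_R=D_P=D$ and $n_L\ge CHD$, then*

$$
\mathfrak R\asymp Hr_R\Big(1+\sqrt{\kappa^*/\kappa}\Big),\qquad
\kappa=\max\Big\{1,\frac{Cn}{Bn_L}\Big\},\quad
\kappa^*=\min\Big\{H^2,\frac H{\eta(D)}\Big\}.
$$

Part (b) has three regimes. Unlabeled data give only a constant-factor gain until $n/n_L$ reaches $B/C$. The regret then falls as $n^{-1/2}$. It stops falling when $n/n_L$ reaches $\kappa^*B/C$. The table shows the orders of magnitude in two cases.

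| Labeled data | Regret without $\mathcal U$ | Regret with unlimited $\mathcal U$ | Ratio $n/n_L$ needed |
|---|---|---|---|
| $C=1$ | $H^2D/n_L$ | $HD/n_L$ | $BH^2$ |
| $C=2$ | $H^{3/2}\sqrt{D/n_L}$ | $H\sqrt{D/n_L}$ | $BH$ |

Better labeled data thus make unlabeled data more valuable, and they raise the amount that can be put to use.

### 4.3 Analytic comparison to existing solutions

With parametric estimation errors, the model-based bound of Zhu et al. has the order $H^2\sqrt{CD_R/n_L}+H^3\sqrt{BD_P/n}$, apart from its confidence-level term. The sharp powers of $H$ are $1$ and $3/2$, and the two terms acquire the further factors $\sqrt{\eta(D_R)}$ and $\sqrt{\min\{1,H\eta(D_P)\}}$. The next result shows that the gap cannot be closed by a better analysis of SPL, or by imitation alone.

**Proposition 2.** *Let $\gamma\ge1/2$, $C=1$, $B=8$ and $n_U\ge n_L$, and reveal $P$ to the learner.*

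*(a) For every $n_L\ge10$, there is a three-state instance on which SPL has regret at least $H/(72\sqrt{n_L})$ with probability at least $1/8$. This holds with correctly specified state-indicator features, exact planning, any auxiliary model and any significance level.*

*(b) There is a class with $\log|\mathcal F|\le D_R$ on which every rule that does not read the observed rewards has, on some instance and with probability at least $1/7$,*

$$
\mathrm{Reg}\gtrsim\min\{H,\;H\sqrt{D_R/n_L},\;H^2D_R/n_L\}.
$$

On the instance in (a), Theorem 2 gives $O(H^2/n_L)$ from $\mathcal L$ alone, so SPL is worse once $n_L\gg H^2$. Part (b) and Corollary 1 show that the rate $HD/n_L$ needs both the reward values and the unlabeled transitions. For large $n_L$, omitting either costs a factor $H$.

## 5 Discussions

Knowledge of $C$ can be removed by the device of Lepski (1990). Run the tests at each level $C_j=1+2^j/n_L$, for $0\le j\le j_{\max}=\lceil2\log_2n_L\rceil$, with $\alpha/(j_{\max}+1)$ in place of $\alpha$. Return a candidate accepted at all levels from $j$ upward, with $j$ as small as possible. Our proofs show that, with probability $1-\alpha$, the truth is accepted at every level $C_j\ge C$. The output is then accepted at the first such level, whose rate is within a constant factor of the rate at $C$. If there is no such level, then $r_R\ge1$ and the bound is trivial.

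Several limitations remain. The upper bounds use independent tuples, a known $\rho$ and a known bound $B$. The algorithms establish statistical attainability, and we make no claim of computational efficiency. They are also model-based. The lower bound does extend to the model-free setting of Zhu et al., because in each of our two families the optimal Q-functions form a Bellman-complete class of the same size as the family. Whether completeness alone permits a matching upper bound is left open.

## Appendix A. Proofs

### A.1 Notations

Fix $(s,a)$. Consider one step that stops with probability $1-\gamma$, and otherwise moves to a next state $s'$. Write $\mathsf E$ and $\mathsf E'$ for expectations when $s'$ is drawn from $P$ and from $P'$. These expectations are functions of $(s,a)$.

Let $u$ be a function on pairs and $w$ a function on states. The variable *attached to* $(u,w)$ equals $u(s,a)$ if the step stops, and $w(s')$ otherwise. If $X$ is this variable and $d$ is an occupancy under $P$, the flow equation $\langle d,w-\gamma Pw\rangle=(1-\gamma)\langle\rho,w\rangle$ gives

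$$
H\langle d,\mathsf EX-w(s)\rangle=\langle d,u\rangle-\langle\rho,w\rangle. \tag{4}
$$

The same holds with $\mathsf E'$ for occupancies under $P'$.

Next, suppose a variable $Z$ equals $\beta w(s')+\beta_0$ when the step does not stop. Here $w\in[0,1]^{\mathcal S}$ is fixed, while $\beta_0$ and $\beta\in[-4,4]$ may depend on $(s,a)$. Then $\mathsf EZ-\mathsf E'Z=\gamma\beta(P-P')w$ and $\mathsf EZ^2\ge\gamma\beta^2\sigma_w^2(P)$. The definition of $h_w$ gives, for every $\lambda>0$,

$$
|\mathsf EZ-\mathsf E'Z|\le\lambda\,\mathsf EZ^2+(\lambda^{-1}+4)h_w^2 . \tag{5}
$$

The same holds with $\mathsf E'Z^2$ on the right. Below, $h_\bullet$ stands for the relevant $h_w$. We use only that $H\langle d,h_\bullet^2\rangle\le\mathcal E(d)$.

We use Bernstein's inequality in the following form. If $|u|\le1$ and $\widehat\mu$ is the empirical law of $N$ independent draws from $\mu$, then with probability at least $1-2e^{-t}$,

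$$
|\langle\widehat\mu-\mu,u\rangle|\lesssim\sqrt{\langle\mu,u^2\rangle t/N}+t/N. \tag{6}
$$

### A.2 Proof of Proposition 1

Write $v=v_{f,P}$, $v'=v_{f',P'}$ and $\psi'=\gamma H(P'-P)v'$. Define the Bellman gaps

$$
G=H(v-\gamma Pv)-f\ge0,\qquad G'=H(v'-\gamma P'v')-f'\ge0 .
$$

The flow equation gives

$$
\begin{aligned}
\langle d,G\rangle&=\langle\rho,v\rangle-\langle d,f\rangle,&
\langle d',G\rangle&=\langle\rho,v\rangle-\langle d',f\rangle+\langle d',\psi\rangle,\\
\langle d',G'\rangle&=\langle\rho,v'\rangle-\langle d',f'\rangle,&
\langle d,G'\rangle&=\langle\rho,v'\rangle-\langle d,f'\rangle-\langle d,\psi'\rangle .
\end{aligned}
$$

The two expressions in the left column are the suboptimalities in (2). Combining all four yields

$$
\langle d',G\rangle+\langle d,G'\rangle=\langle d,G\rangle+\langle d',G'\rangle+\langle d'-d,f'-f+\psi\rangle-\langle d,\psi'-\psi\rangle. \tag{7}
$$

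**Step 1: the last term of (7).** Attach $X$ to $(f,v)$ and $Y$ to $(f'-f,v'-v)$. Put $x=v(s)$ and $y=v'(s)-v(s)$. Then

$$
\mathsf E(X-x)=-G/H,\qquad \mathsf E'(X+Y-x-y)=-G'/H .
$$

We use the potential $\Phi(x,y)=y^2/(2-x^2)$, in the spirit of the Bellman function method of harmonic analysis (Nazarov et al., 1999). Put $z=y/(2-x^2)\in[-1,1]$ and $\xi=Y-y+z(X^2-x^2)$. Completing the square gives

$$
\Phi(X,Y)-\Phi(x,y)=2z(Y-y)+z^2(X^2-x^2)+\frac{\xi^2}{2-X^2}.
$$

With $Z=2z(X+Y-x-y)$ and $W=z^2(X-x)^2+\xi^2/2$, it follows that

$$
\Phi(X,Y)-\Phi(x,y)\ge Z+(2xz^2-2z)(X-x)+W .
$$

Since $|Y-y|\le|\xi|+2|z||X-x|$, Cauchy–Schwarz gives $(Y-y)^2\le6W$. Hence $Z^2\le8z^2(X-x)^2+8(Y-y)^2\le56W$.

The variable $Z$ is affine in $v'(s')$ with slope $2z$. By (5) with $\lambda=1/112$,

$$
\mathsf EZ\ge-2G'/H-\tfrac12\mathsf EW-116h_\bullet^2 .
$$

Since $|2xz^2-2z|\le4$, we obtain

$$
\mathsf E\Phi(X,Y)-\Phi(x,y)\ge\tfrac1{12}\mathsf E(Y-y)^2-(4G+2G')/H-116h_\bullet^2 .
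$$

Integrate against $Hd$. By (4) and $0\le\Phi(x,y)\le y^2$, the left side becomes at most $\langle d,(f'-f)^2\rangle$. Therefore

$$
\tfrac1{12}H\langle d,\mathsf E(Y-y)^2\rangle\le\langle d,(f'-f)^2+4G+2G'\rangle+116\,\mathcal E(d).
$$

Now $\psi'-\psi=H(\mathsf E'Y-\mathsf EY)$, and $Y-y$ is affine in $(1+v'-v)/2$ with slope $2$. By (5) with $\lambda=1/48$,

$$
\langle d,|\psi'-\psi|\rangle\le\tfrac14\langle d,(f'-f)^2\rangle+\langle d,G\rangle+\tfrac12\langle d,G'\rangle+81\,\mathcal E(d).
$$

Substitute this into (7). The term $\tfrac12\langle d,G'\rangle$ is absorbed on the left, which leaves

$$
\langle d',G\rangle\le2\langle d,G\rangle+\langle d',G'\rangle+\langle d'-d,f'-f+\psi\rangle+\tfrac14\langle d,(f'-f)^2\rangle+81\,\mathcal E(d). \tag{8}
$$

**Step 2: return to the model $(R,P)$.** Let $w\in[-1,1]^{\mathcal S}$ be $v$ minus the normalized value function of $\pi'$ in $(R,P)$. In this step, attach $X$ to $(f-R,w)$ and put $x=w(s)$. After averaging over $a\sim\pi'(\cdot|s)$, the functions $\mathsf E(X-x)$ and $-G/H$ agree.

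For $\phi(t)=t+t^2/2$ and $Z=(1+x)(X-x)$, we have

$$
\phi(X)-\phi(x)=Z+\tfrac12(X-x)^2 .
$$

Here $Z$ is affine in $(1+w)/2$ with slope at most $4$, and $Z^2\le4(X-x)^2$. So (5), with $\lambda=1/8$ and $\mathsf E'Z^2$, gives

$$
\mathsf E'\phi(X)-\phi(x)\ge\mathsf EZ-12h_\bullet^2 .
$$

Integrate against $Hd'$, and use (4), $0\le1+x\le2$ and $w\le\phi(w)$. This yields

$$
\langle\rho,v\rangle-\langle d_P^{\pi'},R\rangle\le\langle d',f-R\rangle+\tfrac12\langle d',(f-R)^2\rangle+2\langle d',G\rangle+12\,\mathcal E(d').
$$

Adding $\langle d,R\rangle\le\langle\rho,v\rangle-\langle d,f-R\rangle$ and inserting (8) proves (2).

**Step 3: the bounds (3).** Since $\sigma_v\le1/2$ and $h_v\le1$, we have $|\psi|\le2Hh_v$. This gives the first bound.

For the second, attach $X$ to $(f,v)$ again and put $x=v(s)$. Let $\tilde{\mathsf E}$ refer to the kernel that generates $\tilde d$. We have

$$
(1-X)^2-(1-x)^2=Z+(X-x)^2,\qquad Z=-2(1-x)(X-x),\qquad \mathsf EZ\ge0 .
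$$

By (5) with $\lambda=1/8$, $\tilde{\mathsf E}Z\ge-\tfrac12\tilde{\mathsf E}(X-x)^2-12h_\bullet^2$. Then (4) gives

$$
H\langle\tilde d,\tilde{\mathsf E}(X-x)^2\rangle\le2+24\,\mathcal E(\tilde d).
$$

Finally, $\psi=H(\mathsf E'X-\mathsf EX)$, so (5) applied to $X-x$ gives

$$
\langle\tilde d,|\psi|\rangle\le\lambda\big(2+24\mathcal E(\tilde d)\big)+(\lambda^{-1}+4)\mathcal E(\tilde d).
$$

Optimizing over $\lambda$ completes the proof. ∎

### A.3 Proof of Theorem 2(i)

**Step 1: the confidence sets.** On one labeled tuple, the excess squared loss of $f$ over $R$ is at most $1$ in absolute value. Its mean is $\ell_f=\langle d_L,(f-R)^2\rangle$, and its second moment is at most $4\ell_f$. By (6) and a union bound, with probability at least $1-\alpha/4$, its empirical mean is within $\ell_f/2+O(D_R/n_L)$ of $\ell_f$ for all $f$. For a sufficiently large $K_0$, this implies

$$
R\in\widehat{\mathcal F},\qquad \ell_f\lesssim D_R/n_L\quad\text{for all }f\in\widehat{\mathcal F}. \tag{9}
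$$

Let $\Lambda$ be the likelihood ratio of $P_1$ to $P$ on all transitions. Then

$$
\mathbb E\Lambda\le1,\qquad \mathbb E\sqrt\Lambda\le\exp\{-\tfrac n2\langle d_D,h^2(P,P_1)\rangle\}.
$$

By Markov's inequality and a union bound, with probability at least $1-\alpha/4$, every $P_1\in\mathcal P$ satisfies

$$
\log\Lambda\le D_P,\qquad \log\Lambda\le2D_P-n\langle d_D,h^2(P,P_1)\rangle .
$$

Members of $\widehat{\mathcal P}$ have $\log\Lambda\ge-D_P$, and coverage gives $md^*\le nd_D$. Hence

$$
P\in\widehat{\mathcal P},\qquad\langle d^*,h^2(P,P_1)\rangle\le3D_P/m\quad\text{for all }P_1\in\widehat{\mathcal P}. \tag{10}
$$

We also apply (6) to $\widehat\mu_1$ and all differences $f_1-f_2$ from $\mathcal F$, with $t=2D_R$. Conditionally on the first part of $\mathcal L$, we apply it to $\widehat\mu_2$ and all functions $[\psi_{P_1,P_2}/\tau]$ with $P_1,P_2\in\mathcal P$, with $t=2D_P$. Each union bound costs at most $\alpha/4$. We work on the intersection of these four events.

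**Step 2: the pair $(P,\pi^*)$ is accepted.** Take $u$ as in test (b). By (9), $\langle d_L,u^2\rangle\lesssim D_R/n_L$. Also $\sum(d^*-d_L)^2/d_L\le C-1$. Cauchy–Schwarz and (6) give

$$
|\langle d^*-\widehat\mu_1,u\rangle|+\langle d^*,u^2\rangle\lesssim\sqrt{(C-1)D_R/n_L}+CD_R/n_L .
$$

The left side is also at most $3$, so by (1) it is $O(r_R)$. This proves test (b).

The definition of $f_P$, together with $R\in\widehat{\mathcal F}$ and $\langle\rho,v_{R,P}\rangle=\langle d^*,R\rangle$, gives

$$
\mathrm{sub}_{f_P,P}(\pi^*)\le\langle d^*-\widehat\mu_1,R-f_P\rangle .
$$

Thus test (a) follows from (b). Test (c) is (10).

For test (d), write $\eta=\eta(D_P)$ and $u=[\psi_{P_1,P_2}/\tau]$. We may assume $\eta<1$, since the test is otherwise trivial. From $|\psi_{P_1,P_2}|\le2Hh(P_1,P_2)$, (10) and the triangle inequality, we get $\langle d^*,u^2\rangle\lesssim\eta$. Assumption 1(a) gives $\|d^*-d_L\|_1\le2(1-1/C)\le2\eta$. Hence

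$$
|\langle d^*-d_L,u\rangle|\le2\eta,\qquad\langle d_L,u^2\rangle\lesssim\eta .
$$

Since $D_P/n_L\le\eta$, (6) proves test (d).

**Step 3: every accepted pair has small regret.** We may assume $r_R+r_P<1$. Let $(P',\pi')$ be accepted, and apply Proposition 1 with $\pi=\pi^*$, $f=f_P$ and $f'=f_{P'}$.

Both pairs pass tests (a) and (b), and $R,f,f'\in\widehat{\mathcal F}$. So the two suboptimalities, the two squared reward terms and $\langle d'-d^*,(f'-f)+(f'-R)\rangle$ are all $O(r_R)$. Test (c) and (1) give

$$
\mathcal E(d^*),\ \mathcal E(d')\le3HD_P/m\le3r_P .
$$

It remains to bound $\langle d'-d^*,\psi\rangle$, where $\psi=\psi_{P,P'}$. The second part of (3) bounds it by $O(\sqrt{HD_P/m})$. Alternatively, use $|t-[t]|\le t^2$, test (d) for both pairs and the first part of (3):

$$
|\langle d'-d^*,\psi\rangle|\le2K\tau\eta+\tau^{-1}\langle d'+d^*,\psi^2\rangle\lesssim\tau\eta=\sqrt{H\eta\cdot HD_P/m}.
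$$

The smaller of the two bounds is $O(r_P)$. ∎

### A.4 Proof of Theorem 2(ii)

Put $\iota=\log(8|\mathcal S||\mathcal A|n/\alpha)$, $D=|\mathcal S|\iota^2$ and $\eta=\eta(D)$. Let $N_L(s,a)$ and $N(s,a)$ be the counts in the labeled and pooled data, each replaced by $1$ when it is zero. Let $\widehat R$ and $\widehat P$ be the empirical mean reward and kernel, defined arbitrarily where there are no observations. Let $\widehat\mu$ be the empirical state-action law of $\mathcal L$.

Define $\delta_w(p,q)=\max\{h_w(p,q),|\sigma_w(p)-\sigma_w(q)|\}\le1$, and

$$
\Xi(P_1,P_2)=\sup_{w,\ \pi\text{ deterministic}}\ \sum_s\big(N\,\delta_w^2(P_1,P_2)\big)(s,\pi(s)).
$$

We need two elementary facts.

- If $\delta_w(p,q)\le t$ and $\delta_w(q,p')\le t$, then $|\langle p-p',w\rangle|\le4t\min\{\sigma_w(p),\sigma_w(p')\}+6t^2$. Hence $\delta_w(p,p')\le3t$.
- If $\|w-w_0\|_\infty\le\epsilon\le1$, then means and standard deviations change by at most $\epsilon$. Hence $\delta_w\le\delta_{w_0}+2\sqrt\epsilon$.

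**The rule.** Consider triples $(f',P',\pi')$, where $f'$ is $[0,1]$-valued and $\pi'$ is deterministic with $\mathrm{sub}_{f',P'}(\pi')=0$. With $d'=d_{P'}^{\pi'}$, return $\pi'$ from any triple satisfying

$$
\begin{gathered}
n_Ld'/C\le K\iota N_L,\qquad md'\le K\iota N,\qquad N_L(f'-\widehat R)^2\le K\iota\quad\text{at every pair},\\
h^2(d',\widehat\mu)\le K\eta,\qquad \Xi(P',\widehat P)\le K|\mathcal S|\iota .
\end{gathered}
$$

**Step 1: $(R,P,\pi^*)$ qualifies with probability at least $1-\alpha$.** The first two conditions follow from coverage and the multiplicative Chernoff bound. The third follows from Hoeffding's inequality.

For the fourth, merge all pairs outside the support of $d^*$ into one cell. This does not change Hellinger distances from $d^*$, and it leaves at most $|\mathcal S|+1$ cells. On each cell, (6) gives $(\sqrt{\widehat\mu}-\sqrt{d_L})^2\lesssim\iota/n_L$. The condition then follows from $h^2(d^*,d_L)\le2(1-1/C)$ and the triangle inequality.

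For the fifth, condition on all observed state-action pairs, and fix $w$ and an observed pair. Apply (6) to $w-Pw$ and to its square. For $t\ge1$, with probability at least $1-4e^{-t}$,

$$
|(\widehat P-P)w|\lesssim\sigma_w(P)\sqrt{t/N}+t/N,\qquad|\sigma_w(\widehat P)-\sigma_w(P)|\lesssim\sqrt{t/N}.
$$

On this event $N\delta_w^2(P,\widehat P)\lesssim t$. For an unobserved pair the same bound is trivial. Thus $\mathbb E\exp(N\delta_w^2/c)\le e$ for a universal constant $c$.

These variables are conditionally independent across pairs. For fixed $w$ and $\pi$, their sum over $s$ is therefore at most $c(|\mathcal S|+t)$ with probability at least $1-e^{-t}$. Take a union bound over the at most $|\mathcal A|^{|\mathcal S|}$ policies and over $w\in\{0,1/n,\dots,1\}^{\mathcal S}$. By the second fact, rounding $w$ costs a factor $2$ and an additive $8(n+|\mathcal S|)/n$. Hence $\Xi(P,\widehat P)\lesssim|\mathcal S|\iota$.

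**Step 2: every qualifying triple has small regret.** Again assume $r_R+r_P<1$. The first fact gives $\Xi(P,P')\lesssim|\mathcal S|\iota$. Each $\tilde d\in\{d^*,d'\}$ is supported on the graph of a deterministic policy, so the five conditions imply

$$
\langle\tilde d,(f'-R)^2\rangle\lesssim CD/n_L,\qquad\mathcal E(\tilde d)\lesssim HD/m,\qquad h^2(d',d^*)\lesssim\eta .
$$

Apply Proposition 1 with $\pi=\pi^*$ and $f=R$. The suboptimalities vanish, and by (1) the second line of (2) is $O(r_R+r_P)$. For the remaining term, use

$$
|\langle d'-d^*,u\rangle|\le h(d',d^*)\sqrt{2\langle d'+d^*,u^2\rangle}.
$$

For $u=f'-R$ this is $O(r_R)$. For $u=\psi$, the first part of (3) makes it $O(\sqrt{H\eta\cdot HD/m})$, while the second part of (3) gives the alternative bound $O(\sqrt{HD/m})$. The minimum is $O(r_P)$. ∎

### A.5 Proof of Theorem 1

We use Assouad's method on two families. The unseen-state argument goes back to Rajaraman et al. (2020). The reward family, and the use of the slack $C-1$ to conceal optimal actions, follow Rashidinejad et al. (2021).

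**Step 1: parameters.** Set $(T,D,M)=(1,D_R,n_L/C)$ for the reward family and $(T,D,M)=(H,D_P,m)$ for the transition family. Let $r$ be $r_R$ or $r_P$ accordingly. Put

$$
\omega=\min\{1,T\eta(D)\},\qquad\varepsilon=\min\{1,TD/M\}.
$$

Since $\eta(D)\ge\min\{1,D/M\}$, we have $\varepsilon\le\omega$ and $\sqrt{\omega\varepsilon}=\min\{1,r\}$. Define

$$
k=\lfloor D\rfloor,\qquad p=\frac\omega{32},\qquad\Delta=\frac14\sqrt{\frac\varepsilon\omega},\qquad q=\frac p{kT}.
$$

Because $k\ge D/2$,

$$
q\le\frac{\eta(D)}{16D},\qquad Mq\,\frac\varepsilon\omega\le\frac1{16}. \tag{11}
$$

**Step 2: the MDPs.** There are decision states $1,\dots,k$ with actions $\pm1$. There are also absorbing states $g$ and $b$, each with one action and with rewards $1$ and $0$ respectively. Let $\rho(i)=p/k$ and $\rho(g)=\rho(b)=(1-p)/2$. Instances are indexed by $\theta\in\{\pm1\}^k$.

- In the reward family, state $i$ is absorbing, and action $a$ gives a Bernoulli reward with mean $1/2+a\theta_i\Delta$.
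- In the transition family, state $i$ gives reward zero. Action $a$ leads to $g$ with probability $1/2+a\theta_i\Delta$, and to $b$ otherwise.

In each family, one class has $2^k$ members and the other has one. Every policy gives occupancy $q$ to state $i$. The optimal action there is $\theta_i$. The optimal state values, and the optimal occupancies of $g$ and $b$, do not depend on $\theta$. Since $\gamma\ge1/2$,

$$
\mathrm{Reg}\ge Hp\Delta\cdot\mathrm{err},\qquad\mathrm{err}=\frac1k\sum_i\widehat\pi(-\theta_i\mid i). \tag{12}
$$

**Step 3: the data.** We compare two instances that differ only in $\theta_i$. The KL divergence between the two Bernoulli laws at state $i$ is at most $16\Delta^2=\varepsilon/\omega$.

Let $d_U(i,a)=2q/B$ for all $i$ and $a$, and divide the remaining mass equally between $g$ and $b$. Since $d_D\ge d_U/2$ and $B\ge8$, Assumption 1(b) holds. In the reward family, the law of $\mathcal U$ does not depend on $\theta$. In the transition family, (11) bounds its KL divergence by $(4n_Uq/B)\,\varepsilon/\omega\le1/4$.

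For the labeled data we distinguish two cases.

*Case $1-1/C\le D/n_L$.* Take $d_L=d^*$. The two laws of a labeled tuple differ only on the event that its state is $i$. Here $\eta(D)\le2D/n_L$, so (11) gives $n_Lq\le1/8$. By Pinsker's inequality, the laws of the whole dataset have total variation distance at most $1/8+\sqrt{1/8}<1/2$.

*Case $1-1/C>D/n_L$.* Take $d_L(i,a)=q/C$ for both actions and $d_L(g)=d^*(g)/C$, and put the remaining mass on $b$. Since $kq\le\eta(D)/32\le C-1$, that mass is at least $d^*(b)/C$, so Assumption 1(a) holds. This $d_L$ does not depend on $\theta$. The KL divergence for $\mathcal L$ is at most $(2n_Lq/C)\,\varepsilon/\omega\le1/8$. The total variation distance is thus at most $\sqrt{3/16}<1/2$.

**Step 4: conclusion.** For uniform $\theta$, the two-point testing bound in each coordinate gives $\mathbb E\,\mathrm{err}\ge1/4$. Since $\mathrm{err}\le1$, some $\theta$ has $\mathbb P(\mathrm{err}\ge1/8)\ge1/7$. On that event, (12) gives

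$$
\mathrm{Reg}\ge2^{-10}H\min\{1,r\}.
$$

Choosing the family with the larger $r$ proves the first claim. If the rule ignores $\mathcal U$, take $M=n_L/C$ in both families and omit $\mathcal U$ from the divergence calculation. ∎

### A.6 Proof of Proposition 2

In both parts, $d_L=d^*$ and $d_U$ is uniform over the state-action pairs. In both constructions $d_P^\pi\le4d_U$ for every $\pi$, so Assumption 1 holds with $C=1$ and $B=8$.

**(a)** Let $\rho$ be uniform on $\{s_0,s_+,s_-\}$. State $s_0$ gives reward zero, and its two actions lead to $s_+$ and $s_-$. These two states are absorbing and have one action each. At $s_-$ the reward is exactly $1/2$. At $s_+$ it is Bernoulli with mean $1/2+\Delta$, where $\Delta=1/(12\sqrt{n_L})$. For Assumption 2, take the two-element class with means $1/2\pm\Delta$ at $s_+$.

Both absorbing states appear in $\mathcal L$ with probability at least $1-2(2/3)^{10}$. On this event, the auxiliary model cancels from the SPL point estimate at these states, leaving the sample means. The sandwich variance at $s_-$ is zero. The pseudo reward therefore equals $1/2$ at $s_-$, is at most the sample mean at $s_+$, and does not depend on the action at $s_0$.

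Consequently, SPL chooses $s_-$ whenever the sample mean at $s_+$ is below $1/2$. For a fair coin and any positive count, this has probability at least $1/4$. By Pinsker's inequality, the bias $\Delta$ changes that probability by at most $\sqrt{2n_L\Delta^2}=\sqrt2/12$. So SPL errs with probability at least

$$
\big(1-2(2/3)^{10}\big)\big(1/4-\sqrt2/12\big)>1/8 .
$$

Its regret is then $\gamma H\Delta/3\ge H/(72\sqrt{n_L})$.

**(b)** Let $k=\lfloor D_R\rfloor$ and $p=\frac1{16}\min\{1,\sqrt{k/n_L},Hk/n_L\}$. There are $k$ start states, each with initial mass $p/k$ and reward zero. Action $a\in\{\pm1\}$ at start state $i$ leads to an absorbing state $s_{i,a}$. That state has one action, initial mass $(1-p)/(2k)$ and reward $\mathbb I(a=\theta_i)$.

Flipping $\theta_i$ changes $d^*$ in two ways. It moves mass $p/(kH)$ between the two actions at $i$. It also moves mass $\gamma p/k$ between two absorbing states, each of which keeps mass at least $1/(4k)$. With the rewards removed, the squared Hellinger distance between the two laws of $\mathcal L$ is therefore at most

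$$
n_L\Big(\frac{2p}{kH}+\frac{2p^2}k\Big)\le\frac14 .
$$

The law of $\mathcal U$ is unchanged, so the total variation distance is at most $1/2$. As in Appendix A.5, some $\theta$ has $\mathbb P(\mathrm{err}\ge1/8)\ge1/7$. Since $\mathrm{Reg}=\gamma Hp\cdot\mathrm{err}$, the claim follows. ∎
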